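\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}

\title{On the Optimal Almost Sure Rate of the\\ Stochastic Three Points Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic three points (STP) algorithm minimizes a function on $\R^d$ by comparing its values at three points of a random line. El Bakkali El Kadi and Saadi proved that, on smooth functions bounded from below, the smallest gradient norm among the first $T$ iterates is almost surely $o(T^{-1/2+\epsilon})$. We improve this rate with a single deterministic step size schedule that uses no information about the function. Under the same assumptions, the schedule achieves $o(T^{-1/2})$. When the directions are uniform in the unit ball and the initial sublevel set is bounded, it achieves the polynomially faster almost sure rate
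\[
O\Big(\big(\log^2T/T\big)^{p_d}\Big),\qquad p_d=\frac{d+4+\sqrt{d^2+16}}{4d}>\frac12+\frac1d ,
\]
without any convexity. For these directions and every $d\ge3$, we prove matching lower bounds that hold for all step size rules, including adaptive and randomized ones. No rule improves on $o(T^{-1/2})$ over the class of smooth functions, and no rule attains an exponent above $p_d$ over the class of smooth functions with bounded sublevel sets.
\end{abstract}

\section{Introduction}
Consider the problem
\[
\min_{\theta\in\R^d}f(\theta),
\]
where $f$ is smooth, possibly nonconvex, and accessible only through its values. One of the simplest methods for it is the STP algorithm of Bergou, Gorbunov and Richt\'arik \cite{BGR}. Its progress is measured by the best gradient iterate,
\[
G_T=\min_{1\le t\le T}\|\nabla f(\theta^t)\| .
\]

\begin{algorithm}[H]
\caption{Stochastic Three Points (STP) \cite{BGR}}\label{alg}
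\begin{algorithmic}[1]
\State \textbf{Input:} starting point $\theta^1$, step sizes $\alpha_t$, direction distribution $\D$.
\For{$t=1,2,\dots$}
\State Draw $s_t\sim\D$ independently of the past.
\State Let $\theta^{t+1}$ be the first point of smallest value in the list $\theta^t,\ \theta^t+\alpha_ts_t,\ \theta^t-\alpha_ts_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The rate $O(T^{-1/2})$ in expectation is proved in \cite{BGR}. Gratton et al.\ \cite{GRVZ} obtain the same order, with overwhelming probability, for a direct search method with adaptive steps. A recent fixed-horizon bound for the three-point update, with a step tuned to the target accuracy, appears in \cite[Theorem B.8]{PTJ}.

The closest result to ours is due to El Bakkali El Kadi and Saadi \cite[Theorem 1]{ES}. It states that $G_T=o(1/\sum_{t\le T}\alpha_t)$ almost surely if $\sum\alpha_t^2<\infty$ and $\sum\alpha_t=\infty$. For $\alpha_t=t^{-1/2-\epsilon}$ with $0<\epsilon<1/2$, this is $o(T^{-1/2+\epsilon})$. That proof accounts for the decrease produced by short steps. Long steps also carry information: when they keep failing, the current sublevel set must have small volume. We use this to go beyond the exponent $1/2$.

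\paragraph{Our Contribution \& Related Work.}
For smooth functions, Theorem~\ref{T1} gives the rate $o(T^{-1/2})$ under the assumptions on $f$ and $\D$ made in \cite{ES}. Theorem~\ref{T2} shows that this cannot be improved when $d\ge3$. The obstruction is that the iterates can escape to infinity.

Our main result concerns bounded trajectories. Theorem~\ref{T3} raises the almost sure exponent to $p_d$, and Theorem~\ref{T4} shows that $p_d$ is the exact optimal exponent of STP for every $d\ge3$. For instance,
\[
p_3=1,\qquad p_4=\tfrac{2+\sqrt2}{4}\approx0.854,\qquad p_{10}\approx0.619 .
\]
Table~\ref{tab} collects the results.

Exponents above $1/2$ are known for algorithms designed for fixed dimension. On the cube $[0,1]^d$, Vavasis \cite{Vav} reaches $\frac12+\frac1d$ by a grid search followed by gradient descent. The cut-and-flow method of Bubeck and Mikulincer \cite{BM} reaches $\frac{d+1}{2d-2}$, and the method of Hollender and Zampetakis \cite{HZ} reaches $\frac2{d-1}$. Our exponent equals the best of these three for $d=3$ and exceeds all three for $d\ge4$. This compares exponents only, since those results concern a constrained problem. The recent work \cite{Fix} studies what randomization gains on the cube, and shows that on $\R^6$ even randomized algorithms cannot improve the exponent of gradient descent. Our lower bounds are specific to STP, and we do not claim that STP is the fastest randomized algorithm.

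Several ingredients come from earlier work. Searching at many scales is the idea behind blind search \cite{DRWW} and Gradientless Descent \cite{GLD}. Combining global sampling with local descent goes back to Aldous \cite{Ald} and Vavasis \cite{Vav}. Our hard function follows the pattern of Whitney's arc through nested cells \cite{Whi}. The main new steps are a self-improving bound on the number of visits to a ball (Lemma~\ref{Lvisit}) and a matching bound on the time needed to cross a cell (Lemma~\ref{Ltrap}).

\begin{table}[H]
\centering\small
\caption{Almost sure rates for $G_T$. The lower bounds are for $d\ge3$ and directions uniform in the unit ball.}\label{tab}
\begin{tabular}{lllll}
\hline
Functions & Assumptions & Rate & Upper bound & Lower bound\\
\hline
Smooth & \ref{A1}, \ref{A2} & $o(T^{-1/2+\epsilon})$ & \cite[Theorem 1]{ES} & \\
Smooth & \ref{A1}, \ref{A2} & $o(T^{-1/2})$ & Theorem \ref{T1} & Theorem \ref{T2}\\
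Smooth, bounded sublevel set & \ref{A1}, \ref{A3}, \ref{A4} & $O((\log^2T/T)^{p_d})$ & Theorem \ref{T3} & Theorem \ref{T4}\\
\hline
\end{tabular}
\end{table}

\section{Problem setup and assumptions}\label{setup}
Norms are Euclidean. We write $B(z,r)$ for a closed ball, $\B=B(0,1)$, and $|E|$ for the volume of a set $E$.

\begin{assumption}\label{A1}
The function $f$ is bounded from below, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}
We use it through the standard inequality
\begin{equation}\label{smooth}
f(z+v)\le f(z)+\langle\nabla f(z),v\rangle+\tfrac L2\|v\|^2 .
\end{equation}

\begin{assumption}\label{A2}
The distribution $\D$ is supported in $\B$, and for some $\mu_\D>0$ we have $\E_{s\sim\D}|\langle v,s\rangle|\ge\mu_\D\|v\|$ for all $v$.
\end{assumption}
By equivalence of norms, Assumptions \ref{A1} and \ref{A2} are the hypotheses on $f$ and $\D$ in \cite[Theorem 1]{ES}. The faster rate uses two more.

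\begin{assumption}\label{A3}
The distribution $\D$ is supported in $\B$, and for some $\beta>0$ we have $\D(E)\ge\beta|E|$ for all Borel sets $E\subset\B$.
\end{assumption}
\begin{assumption}\label{A4}
The set $\{f\le f(\theta^1)\}$ is bounded.
\end{assumption}
Assumption \ref{A3} implies Assumption \ref{A2}, and it holds for the uniform distribution on $\B$.

\paragraph{The multiscale schedule.}
Fix any $\alpha>0$. Divide time into epochs $m=1,2,\dots$, where epoch $m$ has two halves of $n_m=m2^m$ iterations each.
\begin{itemize}
\item The $l$-th iteration of the first half has step size $\alpha2^{-i}/\sqrt{n_m}$, where $2^i$ is the largest power of two dividing $l$.
\item The second half consists of $2^m$ \emph{sweeps}. A sweep has $m$ iterations, with step sizes $\alpha8^{-(m-1)},\dots,\alpha8^{-1},\alpha$ in this order.
\end{itemize}
If $T\ge5$ and $m$ is the last epoch completed before iteration $T$, then $T\asymp n_m$ and $m\asymp\log T$, with absolute constants.

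\paragraph{General step sizes.}
A \emph{step size rule} chooses $\alpha_t\ge0$ as a measurable function of $t$, an independent random seed, the earlier directions, and the function values observed so far. Every deterministic sequence is such a rule. We write $\F_t$ for the information available just before $s_t$ is drawn. Step sizes are \emph{predictable} if each $\alpha_t$ is $\F_t$-measurable. The points $\theta^t\pm\alpha_ts_t$ are the \emph{trial points}.

\paragraph{The exponent.}
Put $\delta=1/p_d$. This is the smaller root of $X^2-(d+4)X+2d$, so
\begin{equation}\label{delta}
2+\frac{d-\delta}{2}=\frac d\delta,\qquad (2-\delta)(d-\delta)=2\delta .
\end{equation}
Evaluating the polynomial at $\frac13$, $1$, $2$ and $d$ shows that $\frac13<\delta<\min\{2,d\}$, and that $\delta\ge1$ when $d\ge3$.

\section{Convergence analysis for smooth functions}
\subsection{Upper bound for the best iterate}
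The first halves of the epochs remove the loss of $T^\epsilon$ in \cite[Theorem 1]{ES}. The reason is that the conditional expected decreases of $f$ are nonnegative, so they are summable whatever the step sizes. All proofs are in the Appendix.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, Algorithm~\ref{alg} with the multiscale schedule satisfies
\[
G_T=o(T^{-1/2})\quad\text{almost surely.}
\]
\end{theorem}

\subsection{Lower bound for the best iterate}
The factor $o(1)$ in Theorem~\ref{T1} cannot be replaced by any fixed sequence tending to zero.

\begin{theorem}\label{T2}
Let $d\ge3$, let $\D$ be uniform on $\B$, and let $\gamma_T>0$ tend to zero. There is a convex function satisfying Assumption~\ref{A1} such that, for $\theta^1=0$ and every step size rule,
\[
\limsup_{T\to\infty}\frac{\sqrt T\,G_T}{\gamma_T}=\infty\quad\text{almost surely.}
\]
\end{theorem}

\section{Convergence analysis for smooth functions with a bounded sublevel set}
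\subsection{Upper bound for the best iterate}
The following lemma says that a trajectory whose gradients stay large cannot spend much time in any ball. Replacing $f(\theta)$ by $f(\alpha\theta)/(L\alpha^2)$ reduces the analysis to $L=\alpha=1$.

\begin{lemma}\label{Lvisit}
Let Assumptions \ref{A1} and \ref{A3} hold with $L=1$, and use the multiscale schedule with $\alpha=1$. Fix an epoch $m$, put $N=2^m$, and let $\xi_k$ be the iterate at the start of its $k$-th sweep. With probability at least $1-2N^{-3}$, the following holds for all $\varepsilon\in\{1,8^{-1},\dots,8^{1-m}\}$.

If all iterates of the epoch have gradient norm at least $4\varepsilon$, then every ball of radius $\rho\in[\varepsilon,1]$ contains $\xi_k$ for at most $Cm(\rho/\varepsilon)^\delta$ indices $k\le N$. Here $C$ depends only on $d$ and $\beta$.
\end{lemma}

The proof compares two estimates of one volume. After $n$ visits to a ball, the long steps have reduced the sublevel set to a fraction $O(m/n)$ of that ball. During the next $n$ visits, the short steps lower $f$ by an amount of order $n\varepsilon^2$. Each later visit therefore places a half-ball of radius about $\varepsilon\sqrt n$ inside that sublevel set. The overlap of these half-balls is governed by the number of visits at this smaller radius. Closing the recursion gives equation \eqref{delta}.

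\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A3} hold, and run Algorithm~\ref{alg} with the multiscale schedule. Let $V_T$ be the least number of balls of radius $\alpha$ that cover $\theta^1,\dots,\theta^T$. There is $C=C(d,\beta)$ such that, for each $T\ge5$, with probability at least $1-C/T^2$,
\begin{equation}\label{main}
\min\Big\{1,\frac{G_T}{L\alpha}\Big\}\le C\Big(\frac{V_T\log^2T}{T}\Big)^{p_d}.
\end{equation}
Consequently, almost surely on the event that the iterates are bounded,
\[
G_T=O\Big(\Big(\frac{\log^2T}{T}\Big)^{p_d}\Big).
\]
Under Assumption~\ref{A4}, this rate holds with probability one.
\end{theorem}

\subsection{Lower bound for the best iterate}
Lemma~\ref{Lvisit} suggests that the slowest trajectories follow a set of dimension $\delta$. We construct a function whose valley has this shape, and show that no choice of step sizes can reliably shortcut it.

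\begin{theorem}\label{T4}
Let $d\ge3$, let $\D$ be uniform on $\B$, and let $q>p_d$. For every step size rule there are a starting point and a function satisfying Assumption~\ref{A1}, with all sublevel sets bounded, such that
\[
\PP\Big(\limsup_{T\to\infty}T^qG_T=\infty\Big)\ge\frac1{24}.
\]
\end{theorem}
The function does not depend on $T$, so the almost sure rate $O(T^{-q})$ is impossible.

\begin{remark}
A standard Gaussian vector is a uniform point of $\B$ multiplied by an independent radius. The radius can be absorbed into the step size rule, so Theorems \ref{T2} and \ref{T4} also cover Gaussian directions. Theorem~\ref{T3} covers directions uniform on the sphere if each step is multiplied by $u_t^{1/d}$, with $u_t$ independent and uniform on $[0,1]$.
\end{remark}

\begin{remark}
We do not claim optimality for $d\le2$, or for the logarithmic factor. The multiscale schedule is not square summable, so the final-iterate theorems of \cite{ES} do not apply to it.
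\end{remark}

\begin{thebibliography}{99}
\bibitem{Ald} D. Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Ann. Probab.}, 1983.
\bibitem{BGR} E. H. Bergou, E. Gorbunov and P. Richt\'arik. Stochastic three points method for unconstrained smooth minimization. \emph{SIAM J. Optim.}, 2020.
\bibitem{BM} S. Bubeck and D. Mikulincer. How to trap a gradient flow. \emph{COLT}, 2020. arXiv:2001.02968.
\bibitem{DRWW} M. Dietzfelbinger, J. E. Rowe, I. Wegener and P. Woelfel. Tight bounds for blind search on the integers and the reals. \emph{Combin. Probab. Comput.}, 2010.
\bibitem{ES} T. El Bakkali El Kadi and O. Saadi. On the almost sure convergence of the stochastic three points algorithm. \emph{ICLR}, 2025. arXiv:2501.13886.
\bibitem{Fix} \emph{Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization}. arXiv:2612.42959.
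\bibitem{GLD} D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song and Q. Zhang. Gradientless descent: high-dimensional zeroth-order optimization. \emph{ICLR}, 2020.
\bibitem{GRVZ} S. Gratton, C. W. Royer, L. N. Vicente and Z. Zhang. Direct search based on probabilistic descent. \emph{SIAM J. Optim.}, 2015.
\bibitem{HZ} A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. \emph{COLT}, 2023. arXiv:2310.09157.
\bibitem{PTJ} Y. Peng, Z. Tang and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
\bibitem{Vav} S. A. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.}, 1993.
\bibitem{Whi} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1935.
\end{thebibliography}

\appendix
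\section{Appendix}
Write $e_t=\E[f(\theta^t)-f(\theta^{t+1})\mid\F_t]$. Since STP never increases $f$,
\begin{equation}\label{sum}
e_t\ge0,\qquad \E\sum_{t\ge1}e_t\le f(\theta^1)-\inf f .
\end{equation}
We use the Azuma--Hoeffding inequality in the following form. If each of $n$ successive events has conditional probability at least $2c$ given the past, then at least $cn$ of them occur, except with probability at most $e^{-2c^2n}$.

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{T1}]
As in \cite[Lemma 3.5]{BGR}, applying \eqref{smooth} to both trial points gives
\[
\mu_\D\|\nabla f(\theta^t)\|\le e_t/\alpha_t+L\alpha_t/2 .
\]
Let $S_m$ be the sum of $e_t$ over epoch $m$. By \eqref{sum}, $S_m\to0$ almost surely.

Fix $i\ge0$, and take $T$ so large that the last completed epoch $m$ exceeds $i$. Exactly $n_m2^{-i-1}$ iterations in its first half have step size $\alpha2^{-i}/\sqrt{n_m}$. Averaging over them gives
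\[
\mu_\D\sqrt{n_m}\,G_T\le 2^{2i+1}S_m/\alpha+L\alpha2^{-i-1}.
\]
Let $T\to\infty$ and then $i\to\infty$. Since $T\asymp n_m$, the result follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lvisit}]
Constants depend only on $d$ and $\beta$. Call $1,8^{-1},\dots,8^{1-m}$ the \emph{scales}, and let $\xi_{N+1}$ be the iterate after the last sweep.

\emph{Step 1: decrease from short steps.}
Call an iteration aligned if
\[
\langle\nabla f(\theta^t),s_t\rangle\le-\tfrac12\|\nabla f(\theta^t)\| .
\]
By Assumption~\ref{A3}, this has conditional probability at least $2c_0$ for some $c_0>0$. Choose $C_0\ge1/c_0$ large enough. Azuma--Hoeffding and a union bound over at most $mN^2$ cases show that, with probability at least $1-N^{-3}$, every $n\ge C_0m$ consecutive sweeps contain at least $c_0n$ aligned iterations at each scale.

By \eqref{smooth}, an aligned iteration with step size $\varepsilon$ and gradient norm at least $4\varepsilon$ lowers $f$ by at least $\varepsilon^2$. On this event, the gradient hypothesis of the lemma therefore implies
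\begin{equation}\label{drop}
f(\xi_{k+n})\le f(\xi_k)-c_0n\varepsilon^2\qquad(n\ge C_0m,\ k+n\le N+1).
\end{equation}

\emph{Step 2: volume from long steps.}
Fix $i,n\le N$ and a scale $r$. Let $B=B(\xi_i,r/4)$, and let $k_1<k_2<\cdots$ be the indices $k\in[i,N]$ with $\xi_k\in B$. We claim that, except with probability $e^{-6m}$,
\begin{equation}\label{vol}
\big|B\cap\{f<f(\xi_{k_n+1})\}\big|\le v:=\frac{6mr^d}{\beta n}\qquad\text{if $k_n$ exists.}
\end{equation}
We may assume $v<|B|$. Condition on the history up to $\xi_i$, and choose a quantile $y$ such that
\[
|B\cap\{f<y\}|\le v\le|B\cap\{f\le y\}| .
\]
The steps that precede scale $r$ in a sweep have total length at most $r/7$. So when scale $r$ is used in sweep $k_l$, we have $B\subset B(\theta^t,r)$. The trial point $\theta^t+rs_t$ then lies in $B\cap\{f\le y\}$ with conditional probability at least $\beta v/r^d=6m/n$.

The probability that $k_n$ exists and all $n$ trials miss is at most $e^{-6m}$. A single hit gives $f(\xi_{k_n+1})\le y$, which proves the claim. Since $mN^2e^{-6m}\le N^{-3}$, inequality \eqref{vol} holds for all $i,n,r$ at once with probability at least $1-N^{-3}$.

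\emph{Step 3: counting.}
The rest is deterministic. Assume \eqref{drop} and \eqref{vol}. Let $M(\rho)$ be the largest number of indices $k\le N$ for which $\xi_k$ lies in one ball of radius $\rho$, and set
\[
\Lambda=\sup_{\varepsilon\le\rho\le1}M(\rho)(\varepsilon/\rho)^\delta\in[1,N].
\]
Fix $\rho\in[\varepsilon,1]$, take the scale $r$ with $r\le\rho<8r$, and put $n=\lfloor M(r/16)/3\rfloor$. Covering a ball of radius $\rho$ by balls of radius $r/16$ gives $M(\rho)\le C(n+1)$.

Suppose $n\ge C_0m$. There are indices $j_1<\dots<j_{3n}$ with all $\xi_{j_l}$ in $B(\xi_{j_1},r/8)$. Put
\[
y=f(\xi_{j_n+1}),\qquad E=B(\xi_{j_1},r/4)\cap\{f<y\}.
\]
Apply \eqref{vol} with $i=j_1$. Since $k_n\le j_n$, it gives $|E|\le Cmr^d/n$.

For $l>2n$, inequality \eqref{drop} gives $f(\xi_{j_l})\le y-c_0n\varepsilon^2$. Let $w=\min\{r/8,\varepsilon\sqrt{c_0n}\}$. By \eqref{smooth}, the set $E$ contains the $n$ half-balls
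\[
\{\xi_{j_l}+z:\ \|z\|\le w,\ \langle\nabla f(\xi_{j_l}),z\rangle\le0\},\qquad 2n<l\le3n .
\]
If $w=r/8$, the volume of one half-ball already forces $n\le Cm$. Otherwise $w=\varepsilon\sqrt{c_0n}\in[\varepsilon,1]$. Each point belongs to at most $M(w)\le\Lambda(w/\varepsilon)^\delta$ of the half-balls, so
\[
nw^d\le C\Lambda(w/\varepsilon)^\delta\,\frac{mr^d}{n},
\qquad\text{that is,}\qquad
n^{2+(d-\delta)/2}\le Cm\Lambda(r/\varepsilon)^d .
\]
By \eqref{delta}, the exponent of $n$ is $d/\delta$. In all cases, including $n<C_0m$, we have therefore shown
\[
M(\rho)\le Cm+C(m\Lambda)^{\delta/d}(\rho/\varepsilon)^\delta .
\]
Equation \eqref{delta} also gives $\delta/d<1/2$. Taking the supremum over $\rho$ yields $\Lambda\le Cm+C\sqrt{m\Lambda}$, and hence $\Lambda\le Cm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Normalize $L=\alpha=1$. Apply Lemma~\ref{Lvisit} to the last epoch $m$ completed before $T$. Its failure probability is at most $2N^{-3}\le C/T^2$. Put $\gamma=\min\{1,G_T\}$.

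If $\gamma<32N^{-3}$, then \eqref{main} holds because $p_d<3$. Otherwise there is a scale $\varepsilon$ with $\gamma/32<\varepsilon\le\gamma/4$. The points $\xi_1,\dots,\xi_N$ lie in $V_T$ unit balls, so
\[
N\le CV_T\,m\,\varepsilon^{-\delta}.
\]
As $m/N\asymp\log^2T/T$, this is \eqref{main}.

By Borel--Cantelli, \eqref{main} holds almost surely for all large $T$. If the iterates are bounded then so is $V_T$, which gives the rate. Under Assumption~\ref{A4} the iterates are bounded by monotonicity.
\end{proof}

\subsection{Lower bounds}
From now on $d\ge3$ and $\D$ is uniform on $\B$. We write points as $(x,y)\in\R\times\R^{d-1}$. By symmetry of $\D$, the probability that STP moves is at most twice the probability that $f(\theta^t+\alpha_ts_t)\le f(\theta^t)$. We also need a classical fact about concave functions.

\begin{lemma}\label{Lconc}
Let $\varphi$ be continuous and concave on a ball, with maximum $\bar\varphi\ge0$. If $Z$ is uniform on the ball, then
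\[
\E[\varphi(Z)_+]\ge\frac{\bar\varphi}{d+1}\,\PP(\varphi(Z)\ge0).
\]
\end{lemma}
\begin{proof}
For $u\in[0,1]$, the homothety of ratio $1-u$ centered at a maximizer maps $\{\varphi\ge0\}$ into $\{\varphi\ge u\bar\varphi\}$. Hence $\PP(\varphi(Z)\ge u\bar\varphi)\ge(1-u)^d\,\PP(\varphi(Z)\ge0)$. Integrate over $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Choose increasing integers $T_j$ with $\gamma_{T_j}\le8^{-j}$, put $X_j=2^j\sqrt{T_j}$, and define
\[
f(x,y)=\|y\|^2+\sum_{j\ge1}2^{-j}\log\big(1+e^{-x/X_j}\big).
\]
This function is convex and nonnegative, its gradient is $2$-Lipschitz, and $f(0)=\log2$. On $\{x\le X_j\}$ we have $|\partial_xf|\ge4^{-j-1}/\sqrt{T_j}$.

Condition on $\F_t$ and suppose $\alpha_t>0$. Let $\varphi=f(\theta^t)-f$ on $B(\theta^t,\alpha_t)$, and let $P$ be the fraction of this ball on which $\varphi\ge0$. Write $\theta^t=(x^t,y^t)$. If $\varphi(x,y)\ge0$, then $\varphi\ge\frac14\|y-y^t\|^2$ at the midpoint of $(x,y)$ and $\theta^t$. Thus $\|y-y^t\|\le2\sqrt{\bar\varphi}$. Since $d\ge3$,
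\[
P\le\min\big\{1,C(\sqrt{\bar\varphi}/\alpha_t)^{d-1}\big\}\le C\bar\varphi/\alpha_t^2 ,
\]
with constants depending only on $d$. Lemma~\ref{Lconc} now gives
\[
\big(\E[\|\theta^{t+1}-\theta^t\|\mid\F_t]\big)^2\le4\alpha_t^2P^2\le C\bar\varphi P\le Ce_t .
\]
By \eqref{sum} and Cauchy--Schwarz, the expected path length up to time $T$ is at most $C\sqrt T$. So the path length at time $T_j$ exceeds $X_j$ with probability at most $C2^{-j}$. By Borel--Cantelli, almost surely $\sqrt{T_j}\,G_{T_j}/\gamma_{T_j}\ge2^{j-2}$ for all large $j$.
\end{proof}

The proof of Theorem~\ref{T4} has three parts. We build a self-similar valley, bound the time needed to cross it, and then place infinitely many such valleys in one function.

\paragraph{The valley.}
For an integer $b$, put
\[
a=b^{p_d},\quad K=32b,\quad \kappa_k=(K/a^2)^k,\quad \pi_k=(12^d/b)^k,\quad \nu=\lfloor b/13^d\rfloor .
\]
Recall that $b=a^\delta$ with $1\le\delta<2$, and that $q>p_d$. We can therefore fix $b$ so large that $\kappa_1<1$, $\nu\ge2$, $\nu^q>a$, and the interior of $\frac14\B$ contains $b$ disjoint balls $B_i=B(z_i,1/a)$. Note that $a\le K$ and $\nu^k\pi_k\to0$. By \eqref{delta}, $\kappa_1^{(d-\delta)/2}=32^{(d-\delta)/2}/b\le6^d/b$, so
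\begin{equation}\label{pi}
(k+1)\kappa_k^{(d-\delta)/2}\le\pi_k .
\end{equation}

Let $u_i=4i/K$ for $0\le i\le b$. Fix a $C^\infty$ diffeomorphism $\Psi$ of $\R^d$ that is the identity outside $\frac14\B$ and satisfies
\[
\Psi\big(z_i+(x,y)/a\big)=(u_i+x/K,\ y/a)\qquad\text{for }(x,y)\in\B,\ 1\le i\le b .
\]
Its existence is a standard case of isotopy extension. The $b$ target ellipsoids are disjoint and lie in the interior of $\frac14\B$. Within that interior, shrink the balls $B_i$, move their centers to the points $(u_i,0)$ without collisions, and expand them linearly onto the ellipsoids. Cutoff functions extend the velocity of this motion to a smooth time-dependent vector field supported in $\frac14\B$. Its time-one flow is $\Psi$.

Set $\Phi_0=\mathrm{id}$. For $k\ge1$, let $\Phi_k=\Psi\circ\Sigma_k$, where $\Sigma_k$ maps $z_i+\zeta/a$ to $z_i+\Phi_{k-1}(\zeta)/a$ for $\zeta\in\B$, and is the identity off the balls $B_i$. Each $\Phi_k$ is a smooth diffeomorphism equal to the identity outside $\frac14\B$. Writing $\Phi_k=(U_k,Y_k)$, we have
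\begin{equation}\label{rec}
U_k(z_i+\zeta/a)=u_i+U_{k-1}(\zeta)/K,\qquad Y_k(z_i+\zeta/a)=Y_{k-1}(\zeta)/a\qquad(\zeta\in\B).
\end{equation}
The floor of the valley is the curve $\{Y_k=0\}$. Constants below may depend on $d$, $b$ and $\Psi$, but never on $k$.

\begin{lemma}\label{Lgeom}
There is $C_1\ge1$ such that, for all $k$, the Jacobian $J\Phi_k$ and the components of $\Phi_k$ satisfy
\begin{gather*}
\|J\Phi_k\|\le C_1,\qquad \|(J\Phi_k)^{-1}\|\le C_1(K/a)^k,\qquad
\kappa_k\|\nabla^2U_k\|+\big\|\nabla^2\|Y_k\|^2\big\|\le C_1,\\
\big|\B\cap\{\|Y_k\|^2\le2K\kappa_k\}\big|\le C_1\pi_k .
\end{gather*}
\end{lemma}
\begin{proof}
Say that a point has depth $j\le k$ if \eqref{rec} can be applied to it exactly $j$ times. After these applications, the remaining map is $\Psi$ or the identity. Each application multiplies the Jacobian by $\mathrm{diag}(a/K,1,\dots,1)$, multiplies the Hessian of $U$ by $a^2/K$, and leaves the Hessian of $\|Y\|^2$ unchanged. This proves the derivative bounds.

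For both $\Psi$ and the identity, the subset of $\B$ on which the $y$-component has norm at most $w$ has volume at most $C\min\{1,w^{d-1}\}\le Cw^{d-\delta}$. The points of $\B$ of depth $j$ lie in $b^j$ balls of radius $a^{-j}$. Those with $\|Y_k\|\le w$ therefore have volume at most
\[
Cb^ja^{-jd}(a^jw)^{d-\delta}=Cw^{d-\delta}.
\]
Sum over $0\le j\le k$, take $w^2=2K\kappa_k$, and use \eqref{pi}.
\end{proof}

\paragraph{Cells.}
Let $C_2\ge C_1(2a)^d$ be a constant, to be fixed later. Let $S$ be a similarity of ratio $r$, let $c\in\R$, and put $\hat f=(f\circ S-c)/r^2$. This change of coordinates turns STP on $f$ into STP on $\hat f$, with step sizes divided by $r$. We call the ball $S(\B)$, with these coordinates, a \emph{cell of rank $k$} if the following conditions hold.
\begin{enumerate}
\item[(C1)] On $\B$ we have $\hat f=g(U_k,\|Y_k\|^2)$, where $g\in C^1([-1,1]\times[0,1])$ satisfies
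\[
|\partial_ug|\le\kappa_k,\qquad \partial_vg\ge1,\qquad g(u,v)=\kappa_ku+v\ \text{ for }v\le\kappa_k .
\]
\item[(C2)] For all $z\in\B$ and $\rho\ge\frac12$, we have $|B(z,\rho)\cap\{\hat f\le K\kappa_k\}|\le C_2\pi_k\rho^d$.
\end{enumerate}
The \emph{gate} of the cell is $\{(x,y)\in\B:\frac{19}{32}\le x\le\frac58,\ \hat f\le K\kappa_k\}$. Condition (C1) implies
\begin{equation}\label{low}
\hat f\ge\kappa_kU_k+\|Y_k\|^2\ \text{ on }\B,\qquad
\|Y_k\|^2\le2K\kappa_k\ \text{ on }\B\cap\{\hat f\le K\kappa_k\}.
\end{equation}

\begin{lemma}\label{Lchild}
In a cell of rank $k\ge1$, each $B_i$ is a cell of rank $k-1$, with normalized function
$\hat f_i(\zeta)=a^2\big(\hat f(z_i+\zeta/a)-\kappa_ku_i\big)$.
\end{lemma}
\begin{proof}
We have $a^2\kappa_k=K\kappa_{k-1}$. By \eqref{rec}, condition (C1) then holds with
\[
g_i(u,v)=a^2\big(g(u_i+u/K,v/a^2)-\kappa_ku_i\big).
\]
Next, $\hat f_i\le K\kappa_{k-1}$ implies $\hat f\le(u_i+1)\kappa_k\le K\kappa_k$ at the corresponding point. Since $\pi_k\le\pi_{k-1}$, it suffices to extend the inequality in (C2) for $\hat f$ to $z\in B_i$ and $\frac1{2a}\le\rho<\frac12$. Such a ball lies in $\B$. By \eqref{low} and Lemma~\ref{Lgeom}, the volume in question is at most $C_1\pi_k\le C_2\pi_k\rho^d$.
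\end{proof}

\paragraph{Truncated runs.}
Put $\eta=1/(2^{12}(d+1)KC_1)$. Given a choice of coordinates and a stopping time $\sigma$, call an iteration $t\ge\sigma$ a \emph{jump} if $\alpha_t>\eta$ and $\theta^{t+1}\ne\theta^t$. The \emph{truncated run} uses the same directions as the original run. From time $\sigma$ on, it replaces the step size by zero whenever that step size exceeds $\eta$ or a jump has already occurred. Its step sizes are predictable, and it agrees with the original run until the first jump.

\begin{lemma}\label{Ltrap}
There is $k_0$ such that the following holds for all $k\ge k_0$, with $\tau_k=\nu^{k-k_0}$. Suppose STP with predictable step sizes is in the gate of a cell of rank $k$ at a stopping time $\sigma$. Then, conditionally on $\F_\sigma$, with probability at least $1/4$ the iterates $\theta^\sigma,\dots,\theta^{\sigma+\tau_k-1}$ all lie in the cell.
\end{lemma}
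\begin{proof}
Choose $k_0$ so that, for all $k\ge k_0$,
\[
2K\kappa_k\le\eta^2,\qquad \frac{2C_2\nu^k\pi_k}{|\B|\eta^d}\le\frac14 .
\]
We use induction on $k$. The case $k=k_0$ is trivial. Let $k>k_0$, work in the coordinates of the cell, and write $f,\kappa,U,Y$ for $\hat f,\kappa_k,U_k,Y_k$. By monotonicity and \eqref{low}, every iterate in $\B$ from time $\sigma$ on satisfies $\|Y\|\le\eta$.

\emph{Step 1: jumps are rare.}
By (C2), applied with $\rho=\max\{\alpha_t,\frac12\}$, an iteration that starts in $\B$ is a jump with conditional probability at most $2C_2\pi_k/(|\B|\eta^d)$. Such a jump occurs within $\tau_k$ iterations with probability at most $1/4$. It suffices to show that the truncated run stays in $\B$ for $\tau_k$ iterates with probability at least $1/2$. In the rest of the proof, $\theta^t=(x^t,y^t)$ denotes that run.

\emph{Step 2: the run descends to the floor before it travels far.}
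Let $\sigma'$ be the first $t\ge\sigma$ at which $\|y^t\|^2\le\kappa/16$ or the path length since $\sigma$ exceeds $1/16$. For $\sigma\le t<\sigma'$, we have $x^t\in[\frac{17}{32},\frac{11}{16}]$ and $\|y^t\|\le\eta$. So $B(\theta^t,\alpha_t)\subset\B\setminus\frac14\B$, where $f=g(x,\|y\|^2)$. If $\alpha_t>0$, consider on this ball the concave function
\[
\varphi(x,y)=\|y^t\|^2-\|y\|^2+\kappa\alpha_t .
\]
The derivative bounds in (C1) show, for $z$ in the ball, that
\[
f(z)\le f(\theta^t)\ \Longrightarrow\ \varphi(z)\ge0,\qquad
(f(\theta^t)-f(z))_+\ge\varphi(z)-2\kappa\alpha_t .
\]
Moving from $\theta^t$ toward the axis $\{y=0\}$ shows that
\[
\bar\varphi\ge\|y^t\|\min\{\alpha_t,\|y^t\|\}\ge\frac{\alpha_t\|y^t\|^2}{\eta}\ge\frac{\alpha_t\kappa}{16\eta}.
\]
Let $P$ be the fraction of the ball on which $\varphi\ge0$. Lemma~\ref{Lconc} and the choice of $\eta$ give
\[
e_t\ge P\Big(\frac{\bar\varphi}{d+1}-2\kappa\alpha_t\Big)\ge\frac{P\alpha_t\kappa}{32(d+1)\eta}
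\ge\frac{\kappa\,\E[\|\theta^{t+1}-\theta^t\|\mid\F_t]}{64(d+1)\eta}.
\]
Between $\sigma$ and $\sigma'$ the values of $f$ lie in $[0,K\kappa]$. So the expected path length over this period is at most $64(d+1)K\eta\le1/64$. By Markov's inequality, with probability at least $3/4$ that length is at most $1/16$. On this event, either $\sigma'=\infty$ and the run stays in $\B$ forever, or
\begin{equation}\label{ready}
\theta^{\sigma'}\in\B,\qquad U(\theta^{\sigma'})>\tfrac12,\qquad f(\theta^{\sigma'})\le\tfrac34\kappa .
\end{equation}

\emph{Step 3: the run must cross every smaller cell.}
Condition on $\F_{\sigma'}$ and assume \eqref{ready}. By \eqref{low}, all later iterates in $\B$ satisfy $U\le3/4$. The map $\Phi_k$ preserves every centered ball of radius at least $1/4$. Hence such an iterate with $U\ge0$ has norm at most $3/4+\eta$, and the next iterate is again in $\B$.

For $0\le i\le b$, let $\sigma_i$ be the first $t\ge\sigma'$ with $U(\theta^t)\le u_i+\frac5{8K}$. Then $\sigma_b\le\dots\le\sigma_0$, and the run stays in $\B$ up to time $\sigma_0$. Each step changes $U$ by at most $C_1\eta\le\frac1{32K}$. So if $i\ge1$ and $\sigma_i<\infty$, the point
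\[
\zeta=\big(K(U(\theta^{\sigma_i})-u_i),\ aY(\theta^{\sigma_i})\big)
\]
has first coordinate in $[\frac{19}{32},\frac58]$ and second component of norm at most $a\eta\le\frac14$. It lies in $\B$ and is fixed by $\Phi_{k-1}$. By \eqref{rec} and the injectivity of $\Phi_k$, we get $\theta^{\sigma_i}=z_i+\zeta/a$. Moreover, $\hat f_i(\zeta)\le a^2\kappa=K\kappa_{k-1}$. The run is therefore in the gate of $B_i$.

On $B_i$ we have $U\ge u_i-1/K>u_{i-1}+1/K$. By Lemma~\ref{Lchild} and the induction hypothesis, the event
\[
\{\sigma_{i-1}\ge\sigma_i+\tau_{k-1}\}\in\F_{\sigma_{i-1}}
\]
has probability at least $1/4$ given $\F_{\sigma_i}$. (We count it as occurring if $\sigma_i=\infty$.) By Azuma--Hoeffding, at least $b/8\ge\nu$ of these $b$ events occur, except with probability $e^{-b/32}\le1/4$. In that case $\sigma_0\ge\sigma+\tau_k$.

Steps 2 and 3 fail with total probability at most $1/2$, as required.
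\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
\emph{Step 1: one stage of the construction.}
For $0<\lambda\le1$, let
\[
H_\lambda(x,y)=\lambda(|x|-20)_+^2+\|y\|^2 .
\]
Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\psi(u)=(u_+)^2$ for $u\le\frac12$, and $\psi(u)=u-\frac14$ for $u\ge\frac12$. Put $\Omega=\{-10,0,10\}$, and take $k$ with $\kappa:=\kappa_k\le\lambda/1000$.

Define a diffeomorphism $\Theta=(U,Y)$ that is the identity outside six unit balls. Let $R(x,y)=(-x,y)$. For every $w\in\Omega$, set
\[
\Theta(o+\zeta)=
\begin{cases}
o+\Phi_k(\zeta),& o=(w+3,0),\\
o+R\,\Phi_k(R\zeta),& o=(w-3,0),
\end{cases}
\qquad\zeta\in\B .
\]
For a parameter $\omega\in\Omega$, put
\[
\phi(x)=\psi(|x-\omega|-20\kappa)-40,\qquad
W=H_\lambda+\kappa\,\phi(x)\,\chi(H_\lambda/\kappa),\qquad h=W\circ\Theta .
\]
Finally, let
\[
A=H_\lambda\circ\Theta,\qquad Q=\{A\le2\kappa\},\qquad Z=Q\cap\{|U-\omega|<1\}.
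\]
Neither $A$ nor $Q$ depends on $\omega$. On $\{H_\lambda\le2\kappa\}$ we have $|x|\le21$ and $-40\le\phi\le0$. We record four properties.

(a) Off $Q$ we have $h=A$, and on $Q$ we have $h\le2\kappa$. Outside $B(0,22)$ we have $h=H_\lambda$. These follow from the definitions.

(b) The ball $B((\omega,0),23\kappa)$ lies in $Z$. On it, $\Theta$ is the identity and $\chi(H_\lambda/\kappa)=1$. Hence
\[
h\big((\omega,0)+\kappa\zeta\big)=-40\kappa+\kappa^2H_\kappa(\zeta)\qquad(\|\zeta\|\le23).
\]

(c) The gradient of $h$ is $L$-Lipschitz, for some $L\ge2$ independent of $\lambda,k,\omega$. Indeed, $A=\lambda(|x|-20)_+^2+\|Y\|^2$ is nonnegative and has a $C$-Lipschitz gradient by Lemma~\ref{Lgeom}. Thus $\|\nabla A\|^2\le CA$. The remaining term $\kappa\phi(U)\chi(A/\kappa)$ is supported in $Q$ and has a locally Lipschitz gradient. Almost everywhere on $Q$, its Hessian has norm at most
\[
C\Big(\|\nabla^2A\|+\frac{\|\nabla A\|^2}{\kappa}+\|\nabla A\|\|\nabla U\|+\kappa\|\nabla U\|^2+\kappa\|\nabla^2U\|\Big)\le C .
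\]

(d) The critical points of $h$ form the segment $\{|x-\omega|\le20\kappa,\ y=0\}$, and $\|\nabla h\|\ge a^{-k}/C_1$ off $Z$. To see this, write
\[
\nabla W=\big(1+\phi\,\chi'(H_\lambda/\kappa)\big)\nabla H_\lambda+\kappa\,\chi(H_\lambda/\kappa)\,(\phi',0).
\]
The first coefficient is at least $1$. The two terms have nonnegative inner product, since $x$ and $x-\omega$ have the same sign when $|x|>20$. Therefore
\[
\|\nabla W\|\ge\max\{\|\nabla H_\lambda\|,\ \kappa\chi(H_\lambda/\kappa)|\phi'|\},
\]
which identifies the critical points. If $H_\lambda\ge\kappa$, then $\|\nabla H_\lambda\|\ge2\sqrt{\lambda H_\lambda}\ge\kappa$. If $H_\lambda<\kappa$ and $|x-\omega|\ge1$, the second entry of the maximum equals $\kappa$. Lemma~\ref{Lgeom} then gives $\|\nabla h\|\ge\kappa(a/K)^k/C_1=a^{-k}/C_1$ off $Z$.

\emph{Step 2: iterating the construction.}
Let $\omega_1,\omega_2,\dots$ be independent and uniform on $\Omega$, and independent of the seed and the directions. Start from $f_0=H_1$ and $\theta^1=(30,0)$.

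Before stage $j$, the function $f_{j-1}$ equals $H_{\lambda_j}$ on $B(0,23)$ in \emph{stage coordinates}. These are obtained by translating, subtracting a constant from the function, dividing lengths by some $r_j$, and dividing values by $r_j^2$. Initially $r_1=\lambda_1=1$. Define $f_j$ by replacing $H_{\lambda_j}$ on this ball with the function $h$ for the parameters $\lambda_j,k_j,\omega_j$. By (b), we can continue with $\lambda_{j+1}=\kappa_{k_j}$ and $r_{j+1}=\kappa_{k_j}r_j$.

By (a) and (c), every $f_j$ has an $L$-Lipschitz gradient. The modified balls are nested and shrink to a point. So the functions $f_j$ and their gradients converge uniformly. The limit $f$ has an $L$-Lipschitz gradient and equals $H_1$ outside a ball. It satisfies Assumption~\ref{A1}, and all its sublevel sets are bounded.

We now choose the integers $k_j\ge k_0$. Work in the coordinates of stage $j$, and write $k=k_j$ and $\kappa=\kappa_k$. By (d), the critical points of $f_{j-1}$ form the segment $\{|x|\le20,\ y=0\}$, on which $f_{j-1}=0$. Both $f_{j-1}$ and $\|\nabla f_{j-1}\|$ tend to infinity at infinity. They are therefore bounded below by a positive constant outside $B(0,22)$, where $f=f_{j-1}$.

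Inside $B(0,23)$, the functions $f$ and $h$ differ only on the ball in (b). There $|f-h|\le C\kappa^2$, since both gradients are $L$-Lipschitz and the functions agree around that ball. So $f\le-40\kappa+C\kappa^2$ on it. Consequently, for all large $k$,
\begin{equation}\label{stage}
\begin{gathered}
\{f\le2\kappa\}=Q,\qquad \{f\le K\kappa\}\subset B(0,23)\cap\{A\le K\kappa\},\\
\|\nabla f\|\ge a^{-k}/C_1\quad\text{off }Z .
\end{gathered}
\end{equation}
Lemma~\ref{Lgeom} bounds the volume of $\{A\le K\kappa\}$ within the six balls. The rest of this set within $B(0,23)$ lies in a straight tube of volume $C\kappa^{(d-1)/2}$. By \eqref{pi} and $\delta\ge1$,
\[
|\{f\le K\kappa\}|\le C_3\pi_k ,
\]
where $C_3$ depends only on $d,b,\Psi$. We fix $C_2=\max\{C_1(2a)^d,2^dC_3\}$, which determines $k_0$.

The two unit balls centered at $(\omega_j\pm3,0)$ are now cells of rank $k$, the left one after reflection. Condition (C1) holds with
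\[
g(u,v)=v+(\kappa u+c)\chi(v/\kappa)-c,\qquad c=\kappa\big(\tfrac{11}4-20\kappa-40\big)\in[-40\kappa,-\kappa].
\]
Condition (C2) follows from the volume bound, since $\hat f=f-c\ge f$. On $Q$ we have $\hat f\le42\kappa\le K\kappa$.

There are only finitely many values of $(\omega_1,\dots,\omega_{j-1})$. We can thus choose $k_j$ deterministically, so large that all of the above holds and
\begin{equation}\label{choice}
\frac{2C_3\tau_{k_j}\pi_{k_j}}{|\B|\eta^d}\le\frac18,\qquad
\tau_{k_j}^{\,q}\,\frac{r_ja^{-k_j}}{C_1}\ge j .
\end{equation}
This is possible because $\nu^k\pi_k\to0$ and $\nu^q>a$.

\emph{Step 3: each stage delays the algorithm.}
Stay in the coordinates of stage $j$. Let $\sigma$ be the first iteration at which a trial point lies in $Q$. The iterates up to time $\sigma$ lie outside $Q$. Off $Q$, the function $f$ is determined by $\omega_1,\dots,\omega_{j-1}$. The step size rule sees only observed values, so $\sigma$ and the values of $U$ at the two trial points of iteration $\sigma$ are independent of $\omega_j$.

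Each trial point satisfies $|U-w|<5$ for at most one $w\in\Omega$. Hence, with probability at least $1/3$, either $\sigma=\infty$ or both trial points satisfy $|U-\omega_j|\ge5$. In the first case the run never enters $Z$. In the second case, \eqref{stage} shows that $\theta^{\sigma+1}$ is a trial point lying in $Q$.

In the second case, condition on all the $\omega_i$ and on the history up to $\theta^{\sigma+1}$. By symmetry, suppose $U(\theta^{\sigma+1})\ge\omega_j+5$. Consider the run truncated from time $\sigma+1$. Since $|Q|\le C_3\pi_k$, the first inequality in \eqref{choice} shows that it agrees with the original run for $\tau_k$ iterations, except with probability $1/8$.

The truncated run stays in $Q$, and each step changes $U$ by at most $1/32$. Before it can enter $Z$, there must be a first time at which $U\le\omega_j+3+\frac58$. At that time $U-\omega_j-3\in[\frac{19}{32},\frac58]$ and $\|Y\|^2\le2\kappa$. The map $\Theta$ fixes the point $(U,Y)$, so the iterate equals that point and lies in the gate of the cell centered at $(\omega_j+3,0)$. By Lemma~\ref{Ltrap}, with probability at least $1/4$ the run then stays in this cell for $\tau_k$ iterates. The cell is disjoint from $Z$.

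Altogether, the original run avoids $Z$ up to time $T_j:=\tau_{k_j}$ with probability at least
\[
\frac13\Big(\frac14-\frac18\Big)=\frac1{24}.
\]
On this event, \eqref{stage} gives $G_{T_j}\ge r_ja^{-k_j}/C_1$ in the original coordinates. By \eqref{choice}, $T_j^{\,q}G_{T_j}\ge j$.

By the reverse Fatou lemma, this happens for infinitely many $j$ with probability at least $1/24$. By Fubini's theorem, the same bound holds for some fixed sequence $(\omega_j)$, with the probability taken only over the seed and the directions. The corresponding function $f$ proves the theorem.
\end{proof}

\end{document}
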